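\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{A Sharp Gaussian Moment Condition for Quadratic BSDE Systems of Girsanov Type and Its Application to FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Lyons and Qian (2010) constructed weak solutions to BSDE systems with driver $h+zf$, where $h$ and $f$ are Lipschitz and the terminal value is a bounded Lipschitz function of $W_T$. We study how far boundedness can be relaxed. For continuous, possibly random, coefficients $h$ and $f$ of linear growth, a strong solution exists for every terminal value $\xi$ with $E\exp(\lambda|\xi|^2/2)<\infty$, where $\lambda$ is explicit. In the class $h=0$, $|f|\le\gamma|z|$ one may take $\lambda=\gamma^2$, and for two or more equations this condition is exact: every law that violates it is the law of $|\xi|$ for a system in the class which has no solution, even in the weak sense. Thus exponential moments, which suffice for a scalar equation, do not suffice for these systems. As an application, the associated FBSDE has a square-integrable weak solution for every locally bounded Borel terminal function of sublinear growth. In the class $h=0$, $|f|\le\gamma|z|$ we also find the critical dimension-free rate of linear growth.
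\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) give a probabilistic description of nonlinear parabolic equations and of their path-dependent analogues. Pardoux and Peng \cite{PP} solved them in any dimension for Lipschitz drivers. For a scalar equation with a quadratic driver, Kobylanski \cite{Kob} proved existence for bounded terminal values, and Briand and Hu \cite{BH} showed that an exponential moment is enough; see also \cite{BEK}. Quadratic systems, which appear in Peng's list of open problems \cite{Peng}, may have no solution even for bounded data \cite{FdR}. Positive results therefore rely on smallness \cite{Tev} or on structure \cite{HT,JZ}.

In this paper we consider the structure studied by Liang, Lyons and Qian \cite{LLQ}. Let $W$ be a $d$-dimensional Brownian motion starting from $0$, with augmented filtration $\{\mathcal F^W_t\}$. Given an $R^n$-valued, $\mathcal F^W_T$-measurable $\xi$, the system is
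\begin{equation}\label{BSDE}
\left\{\begin{array}{l}
dY_t=-h(t,Y_t,Z_t)dt-Z_tf(t,Y_t,Z_t)dt+Z_tdW_t,\\[1mm]
Y_T=\xi,
\end{array}\right.
\end{equation}
where $Z$, $h$ and $f$ take values in $R^{n\times d}$, $R^n$ and $R^d$. If the coefficients are deterministic and $\xi=\phi(W_T)$, Girsanov's transformation links (\ref{BSDE}) to the forward backward equation (FBSDE)
\begin{equation}\label{FBSDE}
\left\{\begin{array}{ll}
dX_t=f(t,Y_t,Z_t)dt+dB_t,& X_0=0,\\[1mm]
dY_t=-h(t,Y_t,Z_t)dt+Z_tdB_t,& Y_T=\phi(X_T).
\end{array}\right.
\end{equation}
The main theorem of \cite{LLQ} uses this link to construct a weak solution of (\ref{BSDE}) when $h,f,\phi$ are Lipschitz and $\phi$ is bounded.

Let us review what has been obtained since. Cheridito and Nam \cite{CN}, building on Delarue \cite{Del}, showed that the solution is strong. Xing and \v Zitkovi\'c \cite{XZ} and Jackson \cite{J2} treated much larger classes of Markovian systems. Unbounded data are allowed in \cite{XZ}, but the necessary local bounds are either assumed or derived from their condition (AB), which the term $zf$ does not satisfy in general. Bounded path-dependent data were treated in \cite{CN,J1} when $f$ depends on the solution through a single linear projection. Recently Wang \cite{Wang} solved, for all bounded data, a family of systems with $n=2$ and $d=1$ which take the form (\ref{BSDE}) after a change of variables.

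For general unbounded data the closest results are those of Fan, Hu and Tang \cite{FHT1,FHT2}. They assume exponential moments of all orders, and each quadratic component of their driver depends on $z$ only through its own row. Terminal values that are the sum of a bounded vector and a suitable stochastic integral are also considered in \cite{FHT2}, for nearly triangular drivers. These results do not cover the fully coupled term $zf$. We shall see that it requires a different scale of integrability.

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $^*$ for transposition. The first basis vectors of $R^d$ and $R^n$ are $e_1$ and $\bar e_1$.

\begin{condition}\label{Cond}
The coefficients $h$ and $f$ are $\mathcal F^W_t$-progressively measurable in $(t,\omega)$ and continuous in $(y,z)$, and for some $C_1>0$,
$$|h(t,y,z)|,\ |f(t,y,z)|\le C_1(1+|y|+|z|).$$
\end{condition}

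We call a nondecreasing $C^1$ function $\lambda:[0,T]\to(0,\infty)$ a \emph{weight} for $(h,f)$ if there is a constant $\kappa\ge0$ such that, for all $(t,\omega,y,z)$,
\begin{equation}\label{weight}
|f(t,y,z)|^2+2\lambda_t\langle y,h(t,y,z)\rangle\le\lambda_t|z|^2+\dot\lambda_t|y|^2+\kappa .
\end{equation}
A weight always exists under Condition \ref{Cond}. Indeed $|f|^2\le3C_1^2(1+|y|^2+|z|^2)$ and
\begin{equation}\label{hbound}
2\langle y,h\rangle\le1+(3C_1^2+2C_1)|y|^2+\tfrac12|z|^2,
\end{equation}
so $\lambda_t=6C_1^2\exp\{(3C_1^2+2C_1+1)t\}$ is one. In the basic class
\begin{equation}\label{class}
h=0,\qquad |f(t,y,z)|\le\gamma|z|,
\end{equation}
where $\gamma>0$, we may take $\lambda\equiv\gamma^2$ and $\kappa=0$.

\begin{definition}
A weak solution to BSDE (\ref{BSDE}) consists of a filtered probability space $(\Omega,\mathcal F,\mathcal F_t,\mathbf P)$ satisfying the usual conditions, an $\mathcal F_t$-Brownian motion $W$, a continuous adapted $Y$, and a progressively measurable $Z$ with $\int_0^T|Z_t|^2dt<\infty$ a.s., such that (\ref{BSDE}) holds. The data are read as functionals of $W$. The solution is strong if $\mathcal F_t=\mathcal F^W_t$.

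A square-integrable weak solution to FBSDE (\ref{FBSDE}) is an adapted solution, on some such space with a Brownian motion $B$, for which $\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt$ is integrable.
\end{definition}

We first explain formally where our condition on $\xi$ comes from. Assume (\ref{class}), and let $\mathbf Q$ be the measure under which $W$ has drift $f$. Then $Y$ is a $\mathbf Q$-martingale, and the relative entropy of $\mathbf Q$ satisfies
$$H(\mathbf Q|\mathbf P)=\tfrac12E^{\mathbf Q}\int_0^T|f|^2dt\le\tfrac{\gamma^2}2\left(E^{\mathbf Q}|\xi|^2-|Y_0|^2\right).$$
The entropy inequality gives $\frac{\gamma^2}2E^{\mathbf Q}|\xi|^2\le H(\mathbf Q|\mathbf P)+\log Ee^{\gamma^2|\xi|^2/2}$. Hence
$$e^{\gamma^2|Y_0|^2/2}\le Ee^{\gamma^2|\xi|^2/2}.$$

Three steps turn this into an existence theorem. We prove the estimate for a family of Lipschitz approximations that is stable under pasting. We then select a convergent sequence from this family. Finally we show that the Girsanov densities are uniformly integrable. Below, $\mathscr E$ denotes the stochastic exponential.

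\begin{theorem}\label{main}
Assume Condition \ref{Cond}, let $\lambda$ be a weight with constant $\kappa$, and suppose that
\begin{equation}\label{moment}
E\exp\left(\tfrac12\lambda_T|\xi|^2\right)<\infty .
\end{equation}
Then BSDE (\ref{BSDE}) has a strong solution $(Y,Z)$ such that
\begin{equation}\label{bound}
e^{\lambda_t|Y_t|^2/2}\le e^{\kappa(T-t)/2}E\left[e^{\lambda_T|\xi|^2/2}\,\big|\,\mathcal F^W_t\right],\qquad t\in[0,T],
\end{equation}
and $d\mathbf Q=\mathscr E\left(\int\langle f(s,Y_s,Z_s),dW_s\rangle\right)_Td\mathbf P$ defines a probability measure. If (\ref{moment}) holds with some number larger than $\lambda_T$ in place of $\lambda_T$, then also
$$E^{\mathbf Q}\left[\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt\right]<\infty .$$
\end{theorem}

For $n=1$, condition (\ref{moment}) is far stronger than what is needed in the class (\ref{class}), by \cite{BH}. For systems it cannot be weakened.

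\begin{theorem}\label{sharp}
Let $n\ge2$, $d\ge1$ and $\gamma>0$. For a probability measure $\mu$ on $[0,\infty)$ the following are equivalent.

(1) $\int e^{\gamma^2r^2/2}\mu(dr)<\infty$.

(2) BSDE (\ref{BSDE}) has a strong solution whenever the coefficients satisfy Condition \ref{Cond} and (\ref{class}), and $|\xi|$ has law $\mu$.

(3) BSDE (\ref{BSDE}) has a weak solution whenever the coefficients are deterministic and satisfy Condition \ref{Cond} and (\ref{class}), and $|\xi|$ has law $\mu$.

Moreover, if (1) fails, there is a $\xi$ with $|\xi|$ of law $\mu$ such that, for $h=0$ and $f=\gamma|z|e_1$, there is no weak solution in which $Y$ is a martingale under an equivalent probability measure.
\end{theorem}

For example, (1) fails for the law of $|G|/\gamma$ with $G$ standard normal, although this law has exponential moments of all orders.

Our last result concerns the Markovian setting of \cite{LLQ}.

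\begin{theorem}\label{markov}
(1) Let $h,f$ be deterministic and satisfy Condition \ref{Cond}. Let $\phi$ be Borel and locally bounded, and put $\ell=\limsup_{|x|\to\infty}|\phi(x)|/|x|$. If $\lambda_T\ell^2T<1$ for some weight $\lambda$, then BSDE (\ref{BSDE}) with $\xi=\phi(W_T)$ has a strong solution, and FBSDE (\ref{FBSDE}) has a square-integrable weak solution. This applies for every $T$ if $\ell=0$, and it applies in the class (\ref{class}) if $\gamma\ell\sqrt T<1$.

(2) Let $h=0$, $f=\gamma|z|e_1$ and $\gamma L\sqrt T>1$. For all sufficiently large $n=d$ there is a continuous $\phi$ with $|\phi(x)|\le L(1+|x|)$ for which FBSDE (\ref{FBSDE}) has no square-integrable weak solution. If $\gamma L\sqrt T\ge9/4$, one may take $n=d=2$.
\end{theorem}

\begin{remark}
Statement (3) of Theorem \ref{sharp} puts no moment condition on the solution. The coefficient that refutes it depends on $(t,y)$ and is only locally Lipschitz in $(y,z)$. The coefficient $\gamma|z|e_1$ satisfies the hypotheses of \cite{LLQ}, and for it we exclude only solutions of the kind constructed there. We do not claim uniqueness, nor that $\lambda_T$ is optimal outside the class (\ref{class}).
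\end{remark}

\begin{remark}
Several devices below have precedents. The function $e^{\lambda|y|^2/2}$ plays the role of a Lyapunov function in the sense of \cite{XZ}, and it is used in \cite{Wang} to obtain $BMO$ estimates for bounded solutions. Solutions that move along segments arranged in binary trees also appear in \cite{Wang}, as does a fixed point for families of attainable sets. The almost tangential motion in Section 3 is suggested by martingale exit problems such as that of Larsson and Ruf \cite{LR}.
\end{remark}

Section 2 carries out the three steps and proves Theorem \ref{main}. Theorem \ref{sharp} is proved in Section 3, and the application to FBSDEs is given in Section 4.

\section{Strong solutions and existence}

\subsection{Gaussian estimate for approximate solutions}

We use two facts on $BMO$-martingales; see \cite{Kaz}. If $E[\int_\sigma^T|\beta_s|^2ds|\mathcal F_\sigma]\le C$ for all stopping times $\sigma$, then $E(\int_0^T|\beta_s|^2ds)^2\le2C^2$, and $\mathscr E(\int\langle\beta,dW\rangle)$ is a uniformly integrable martingale.

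The first lemma holds for weak solutions, and on any subinterval of $[0,T]$. We write $h_t,f_t$ for the coefficients evaluated along the solution.

\begin{lemma}\label{ito}
Let $(Y,Z)$ solve (\ref{BSDE}) under Condition \ref{Cond}.

(1) If $\lambda$ is a weight with constant $\kappa$, then $U_t=\frac12(\lambda_t|Y_t|^2+\kappa t)$ satisfies
\begin{equation}\label{dU}
dU_t\ge\tfrac12|f_t|^2dt+\langle\lambda_tZ_t^*Y_t,\,dW_t-f_tdt\rangle,
\end{equation}
and $e^U$ is a local submartingale.

(2) For $c\in R^n$ let $\psi_c(y)=\exp(C_2|y-c|^2/2)$, where $C_2=2C_1^2+4$. While $|Y_t|\le R$, the drift of $\psi_c(Y_t)$ is at least $|Z_t|^2-C_3$, with $C_3=C_3(C_1,R,c)\ge0$.

(3) If $|Y|\le R$ up to a stopping time $\tau\le T$, the $BMO$-norm of $\int_0^{\cdot\wedge\tau}ZdW$ is bounded in terms of $C_1,R,T$. If $h=0$ and $Y$ is bounded, then $Y$ is a martingale under an equivalent probability measure.
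\end{lemma}

\begin{proof}
Put $a_t=\lambda_tZ_t^*Y_t$. By It\^o's formula,
$$dU_t=\tfrac12\left(\dot\lambda_t|Y_t|^2+\kappa+\lambda_t|Z_t|^2-2\lambda_t\langle Y_t,h_t\rangle\right)dt+\langle a_t,dW_t-f_tdt\rangle,$$
so (\ref{weight}) gives (\ref{dU}). The drift of $e^U$ is then at least $\frac12e^{U_t}|a_t-f_t|^2\ge0$.

In the same way, with $a_t=C_2Z_t^*(Y_t-c)$, the drift of $\psi_c(Y)$ equals
$$\psi_c(Y_t)\left\{\tfrac12C_2|Z_t|^2-C_2\langle Y_t-c,h_t\rangle+\tfrac12|a_t-f_t|^2-\tfrac12|f_t|^2\right\}.$$
If $|Y_t|\le R$, then $\frac12|f_t|^2\le C_1^2|Z_t|^2+C_1^2(1+R)^2$. The expression in braces is therefore at least $2|Z_t|^2-C(1+|Z_t|)$, with $C=C(C_1,R,c)$. Since $\psi_c\ge1$ is bounded on the ball of radius $R$, (2) follows.

Taking $c=0$ and localizing gives the $BMO$ bound. If $Y$ is bounded, then $\int\langle f,dW\rangle$ is also a $BMO$-martingale, and Girsanov's theorem gives the last assertion.
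\end{proof}

For the rest of this section $\mathcal F_t=\mathcal F^W_t$, and the hypotheses of Theorem \ref{main} are in force.

Let $\chi_m(y,z)$ be smooth, compactly supported, $[0,1]$-valued, and equal to $1$ on the ball of radius $m$. Let $\varphi_m(y,z)$ be a smooth probability density supported in the ball of radius $\epsilon_m\le1/m$. Define
$$h_m=\chi_m(h*\varphi_m),\qquad f_m=\chi_m(f*\varphi_m),\qquad \xi_m=\xi1_{\{|\xi|\le m\}} .$$
For each $m$, the functions $f_m$ and $h_m+zf_m$ are bounded and Lipschitz in $(y,z)$, uniformly in $(t,\omega)$. The pair $(h_m,f_m)$ satisfies Condition \ref{Cond} with constant $3C_1$. For each $(t,\omega)$ it converges to $(h,f)$ locally uniformly. By Jensen's inequality,
$$|f_m|^2+2\lambda_t\langle y,h_m\rangle\le\chi_m\left(|f|^2*\varphi_m+2\lambda_t\langle y,h*\varphi_m\rangle\right).$$
On the support of $\chi_m$, the last bracket exceeds the right side of (\ref{weight}) by at most $\epsilon_m$ times a constant depending on $m$. That right side is nonnegative. So we may fix $\epsilon_m$ such that $(h_m,f_m)$ satisfies (\ref{weight}) with $\kappa+1/m$ in place of $\kappa$.

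We now let the index $m$ vary with $(t,\omega)$. Let $\mathcal N_j$ be the set of bounded progressively measurable processes $\nu$ with values in $\{j,j+1,\dots\}$. For $\nu\in\mathcal N_j$, consider (\ref{BSDE}) with data $(h_{\nu_t},f_{\nu_t},\xi_{\nu_T})$. By \cite{PP} it has a unique square-integrable solution $(Y^\nu,Z^\nu)$. The process $Y^\nu$ is bounded, because the driver and the terminal value are. Lemma \ref{ito}(1) yields
\begin{equation}\label{approxbound}
e^{\lambda_t|Y^\nu_t|^2/2}\le e^{(\kappa+1/j)(T-t)/2}E\left[e^{\lambda_T|\xi|^2/2}\,\big|\,\mathcal F_t\right].
\end{equation}
Put
$$\Theta=\exp\left(\tfrac12\lambda_T|\xi|^2+\tfrac12(\kappa+1)T\right),\qquad \Lambda_t=\left(2\lambda_0^{-1}\log E[\Theta|\mathcal F_t]\right)^{1/2}.$$
The process $\Lambda$ is continuous and adapted. The families $\mathcal Y_j=\{Y^\nu:\nu\in\mathcal N_j\}$ decrease in $j$ and have two properties.
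\begin{itemize}
\item[(B)] Every $Y\in\mathcal Y_1$ satisfies $|Y_t|\le\Lambda_t$ for all $t$.
\item[(P)] If $Y,Y'\in\mathcal Y_j$ and $A\in\mathcal F_s$, then some element of $\mathcal Y_j$ equals $1_AY+1_{A^c}Y'$ on $[s,T]$.
\end{itemize}
For (P), use the index process equal to $j$ before $s$ and to $1_A\nu+1_{A^c}\nu'$ on $[s,T]$, and apply uniqueness for Lipschitz BSDEs on $[s,T]$.

\subsection{Selection of a convergent sequence}

Bounded sets of random variables need not be relatively compact for convergence in probability. The next lemma shows that (P) makes up for this. Let $D_k=\{iT2^{-k}:0\le i\le2^k\}$ and $D=\bigcup_kD_k$.

We use the random subsequence lemma \cite{KS}: if $x^j$ are $\mathcal G$-measurable random vectors in $R^n$ with $\sup_j|x^j|<\infty$ a.s., then there are $\mathcal G$-measurable positive integers $j_1<j_2<\cdots$ such that $x^{j_k}$ converges a.s.

\begin{lemma}\label{select}
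There are $Y^j\in\mathcal Y_j$ such that $Y^j_t$ converges a.s. for every $t\in D$.
\end{lemma}

\begin{proof}
For a finite set $\pi\subset D$, let $\mathcal X_\pi$ be the space of tuples $y=(y_t)_{t\in\pi}$ such that $y_t$ is $\mathcal F_t$-measurable and $|y_t|\le\Lambda_t$. It is complete and separable for the metric
$$\mathsf d(y,y')=\sum_{t\in\pi}E[|y_t-y'_t|\wedge1].$$
By convention $\mathcal X_\emptyset$ is a single point and $\min\emptyset=\infty$. Call a family $G=(G_\pi)$ of nonempty sets $G_\pi\subset\mathcal X_\pi$ a \emph{system} if

(a) $G_{\pi'}|_\pi\subset G_\pi$ whenever $\pi\subset\pi'$;

(b) $1_Ay+1_{A^c}y'\in G_\pi$ whenever $\pi\ne\emptyset$, $y,y'\in G_\pi$ and $A\in\mathcal F_{\min\pi}$;

(c) $G_{\pi\cup\{s\}}|_\pi=G_\pi$ whenever $s\in D$ and $s<\min\pi$.

\noindent A system is closed if every $G_\pi$ is closed. By (B) and (P), the restrictions $\mathcal Y_j|_\pi$ form a system for each $j$.

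\emph{Step 1.} Let $s<\min\pi$, and let $K_1\supset K_2\supset\cdots$ be closed subsets of $\mathcal X_{\pi\cup\{s\}}$ with property (b). We claim that
\begin{equation}\label{lift}
\bigcap_j\overline{K_j|_\pi}=\Big(\bigcap_jK_j\Big)\Big|_\pi .
\end{equation}
One inclusion is clear. Given $y$ in the left side, choose $(x^j,y^j)\in K_j$ with $\mathsf d(y^j,y)\le2^{-j}$, where $x^j$ is the coordinate at time $s$. Then $y^j\to y$ a.s. Since $|x^j|\le\Lambda_s$, there are $\mathcal F_s$-measurable indices $j_k\ge k$ such that $x^{j_k}$ converges a.s. to some $x$. The element
$$(x^{j_k},y^{j_k})=\sum_{i\ge k}1_{\{j_k=i\}}(x^i,y^i)$$
is a limit of finite pastings of elements of $K_k$, so it lies in $K_k$. These elements converge to $(x,y)$, which therefore lies in every $K_k$. This proves (\ref{lift}).

Consequently the closure of a system is a system, and so is the intersection of a decreasing sequence of closed systems. In both cases (a) and (b) are immediate, and (c) follows from (\ref{lift}). Nonemptiness follows from (c), starting with $\pi=\emptyset$. In particular $G^0_\pi=\bigcap_j\overline{\mathcal Y_j|_\pi}$ defines a closed system.

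\emph{Step 2.} There are countably many sets $\pi$, and each $\mathcal X_\pi$ has a countable base. Hence a totally ordered family of closed systems has the same intersection as some decreasing sequence drawn from it. By Step 1 and Zorn's lemma, $G^0$ contains a minimal closed system $G$.

Fix a finite $\sigma\subset D$ and put $G^\sigma_\pi=G_{\pi\cup\sigma}|_\pi\subset G_\pi$. This family satisfies (a). Let $\sigma_+=\{t\in\sigma:t\ge\min\pi\}$. Repeated use of (c) for $G$ gives
$$G^\sigma_\pi=G_{\pi\cup\sigma_+}|_\pi,\qquad G^\sigma_{\pi\cup\{s\}}|_\pi=G_{\pi\cup\sigma_+}|_\pi\quad\text{for }s<\min\pi .$$
The first identity gives (b) for $G^\sigma$, and the two together give (c). So $G^\sigma$ is a system, and by minimality its closure is $G$. In particular $G_{D_{k+1}}|_{D_k}$ is dense in $G_{D_k}$ for every $k$.

\emph{Step 3.} We finish as in the Mittag-Leffler theorem on inverse limits. Choose successively $y^k\in G_{D_k}$ with $\mathsf d(y^{k+1}|_{D_k},y^k)\le2^{-k}$. Since $G\subset G^0$, there are $Y^k\in\mathcal Y_k$ with $\mathsf d(Y^k|_{D_k},y^k)\le2^{-k}$. Then $\sum_kE[|Y^{k+1}_t-Y^k_t|\wedge1]<\infty$ for every $t\in D$, which proves the lemma.
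\end{proof}

For an integer $R>\Lambda_0$ let $\tau_R=\inf\{t\in[0,T]:\Lambda_t\ge R\}$, with $\inf\emptyset=\infty$. Almost surely $\tau_R=\infty$ for all large $R$.

\begin{lemma}\label{uniform}
A subsequence of the $Y^j$ in Lemma \ref{select} converges a.s., uniformly on $[0,T]$.
\end{lemma}

\begin{proof}
Write $Y_r=\lim_jY^j_r$ for $r\in D$. Fix $R$ and a point $c\in R^n$ with rational coordinates. Take $\psi_c$ and $C_3$ from Lemma \ref{ito}(2), applied with constant $3C_1$, and set
$$S^j_t=\psi_c(Y^j_t)1_{\{t<\tau_R\}}+\max_{|y|\le R}\psi_c(y)\,1_{\{t\ge\tau_R\}}+C_3t .$$
This is the submartingale $\psi_c(Y^j_{t\wedge\tau_R})+C_3t$ with an upward jump added at $\tau_R$. So the $S^j$ are uniformly bounded right-continuous submartingales, and on $D$ they converge a.s. to a submartingale $(S_r)_{r\in D}$. Almost surely the right limits $S_{t+}$ along $D$ exist for all $t<T$. With $S_{T+}=S_T$, they form an adapted right-continuous process.

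For $r\in D$ let $N^r$ be the continuous version of $E[S_r|\mathcal F_t]$. We have $S^j_t\le E[S^j_r|\mathcal F_t]$ for $t\le r$, and $S^j_r\to S_r$ in $L^2$. By Doob's inequality and a diagonal argument, along one subsequence and for all $r,c,R$,
\begin{equation}\label{upper}
\limsup_j\,\sup_{t\le r}\,(S^j_t-N^r_t)\le0\quad a.s.
\end{equation}

Let $r_k(t)$ be the first point of $D_k$ strictly after $t$, with $r_k(T)=T$. For every stopping time $\sigma\le T$, dominated convergence gives
$$N^{r_k(\sigma)}_\sigma=E[S_{r_k(\sigma)}|\mathcal F_\sigma]\longrightarrow S_{\sigma+}\quad a.s.$$
The processes $t\mapsto N_t^{r_k(t)}$ are adapted and right-continuous. The optional section theorem \cite{HWY} therefore shows that, a.s.,
\begin{equation}\label{section}
\liminf_kN^{r_k(t)}_t=S_{t+}\quad\text{for all }t\in[0,T].
\end{equation}

Now fix $\omega$ outside the null sets above, and choose $R$ with $\tau_R(\omega)=\infty$. For $t<T$ let $\bar y$ be a cluster point of $Y_r$ as $r\downarrow t$ in $D$ with $r>t$. For $t=T$ let $\bar y=Y_T$. Then $S_{t+}=\psi_c(\bar y)+C_3t$ for every rational $c$.

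Suppose that $j_i\to\infty$, $t_i\to t$ and $Y^{j_i}_{t_i}\to y$. For each $k$ we have $t_i\le r_k(t)$ eventually, so (\ref{upper}) gives $\psi_c(y)+C_3t\le N_t^{r_k(t)}$. By (\ref{section}), $|y-c|\le|\bar y-c|$ for every rational $c$. Letting $c\to\bar y$ gives $y=\bar y$. Thus $y$ depends only on $t$. Since $[0,T]$ is compact and $|Y^j|\le R$, the paths $Y^j(\omega)$ are uniformly Cauchy.
\end{proof}

We relabel this subsequence, which preserves $Y^j\in\mathcal Y_j$, and call its limit $Y$. Let $Z^j$ be the corresponding integrand, and let $h^j_t,f^j_t$ be the approximate coefficients evaluated along $(Y^j,Z^j)$.

\begin{lemma}\label{limit}
There is a process $Z$ such that $(Y,Z)$ is a strong solution of (\ref{BSDE}) satisfying (\ref{bound}). Moreover $\int_0^T|f^j_t-f(t,Y_t,Z_t)|^2dt\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $R$, and put $\tau=\tau_R\wedge T$ and $g^j=h^j+Z^jf^j$. On $[0,\tau]$ we have $|g^j|\le C(1+|Z^j|^2)$. By Lemma \ref{ito}(3), the variables $\int_0^\tau|g^j|dt$ are bounded in $L^2$. It\^o's formula gives
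$$E\int_0^\tau|Z^j-Z^l|^2dt\le E|Y^j_\tau-Y^l_\tau|^2+2E\left[\sup_{t\le\tau}|Y^j_t-Y^l_t|\int_0^\tau(|g^j|+|g^l|)dt\right].$$
The right side tends to $0$ as $j,l\to\infty$, by the Cauchy--Schwarz inequality and bounded convergence. Hence there is a progressively measurable $Z$ such that $Z^j\to Z$ in $L^2(dt\otimes d\mathbf P)$ on each interval $[0,\tau_R\wedge T]$.

The indices used for $Y^j$ are at least $j$. So $h^j\to h(\cdot,Y,Z)$ and $f^j\to f(\cdot,Y,Z)$ in measure. By linear growth and Vitali's theorem, they converge in $L^2$ on $[0,\tau]$, and hence $Z^jf^j\to Zf(\cdot,Y,Z)$ in $L^1$ there. We may thus pass to the limit in the equation on $[0,\tau]$, and then let $R\to\infty$. Finally $Y^j_T\to\xi$, and (\ref{bound}) follows from (\ref{approxbound}).
\end{proof}

\subsection{Entropy and uniform integrability of the densities}

When $\xi$ is unbounded, the $BMO$ bounds above are only local. To control the change of measure we use entropy relative to $\Theta\,d\mathbf P$. Let
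$$\Gamma^j=\mathscr E\left(\int\langle f^j,dW\rangle\right)_T,\qquad \Gamma=\mathscr E\left(\int\langle f(\cdot,Y,Z),dW\rangle\right)_T .$$
By Lemma \ref{limit}, $\Gamma^j\to\Gamma$ in probability. The next lemma completes the proof of Theorem \ref{main}.

\begin{lemma}
We have $E\Gamma=1$. If $E\Theta^{1+\alpha}<\infty$ for some $\alpha>0$, then $\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt$ is integrable under $d\mathbf Q=\Gamma d\mathbf P$.
\end{lemma}

\begin{proof}
Each $f^j$ is bounded, so $d\mathbf Q^j=\Gamma^jd\mathbf P$ is a probability measure. Let $U^j_t=\frac12(\lambda_t|Y^j_t|^2+(\kappa+1)t)$ and $\Theta^j=e^{U^j_T}\le\Theta$. By (\ref{dU}), $U^j-\frac12\int_0^\cdot|f^j|^2dt$ is a bounded $\mathbf Q^j$-submartingale with nonnegative initial value. Therefore
\begin{equation}\label{entropy}
E[\Gamma^j\log\Gamma^j]=\tfrac12E^{\mathbf Q^j}\int_0^T|f^j_t|^2dt\le E[\Gamma^j\log\Theta^j]<\infty .
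\end{equation}
Since $x\log(x/\theta)\ge-\theta$ for $x,\theta>0$, it follows that
$$E[\Gamma^j\log^+(\Gamma^j/\Theta)]\le E[\Gamma^j\log^+(\Gamma^j/\Theta^j)]\le E\Theta .$$
So for every event $A$ and every $k>1$,
$$E[\Gamma^j1_A]\le kE[\Theta1_A]+\frac{E\Theta}{\log k}.$$
Thus the $\Gamma^j$ are uniformly integrable, and $E\Gamma=1$.

For the second claim we use Young's inequality $ab\le a\log a+e^b$ for $a>0$. Taking $a=\Gamma^j$ and $b=(1+\alpha)\log\Theta^j$, and using (\ref{entropy}), we obtain
$$\alpha E[\Gamma^j\log\Gamma^j]\le E\Theta^{1+\alpha}.$$
By Fatou's lemma, $E[\Gamma\log\Gamma]<\infty$. By (B) and Doob's inequality, $\exp(\frac12\lambda_0\sup_t|Y_t|^2)$ is $\mathbf P$-integrable. Young's inequality now gives $E^{\mathbf Q}\sup_t|Y_t|^2<\infty$.

Under $\mathbf Q$, the process $B=W-\int_0^\cdot f\,dt$ is a Brownian motion and $dY=-h\,dt+ZdB$. It\^o's formula for $|Y|^2$, together with (\ref{hbound}) and localization, gives $E^{\mathbf Q}\int_0^T|Z_t|^2dt<\infty$.
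\end{proof}

\section{Non-existence and sharpness for $n\ge2$}

In Theorem \ref{sharp}, (1) implies (2) by Theorem \ref{main}, and (2) implies (3). It remains to construct the counterexamples when (1) fails. Replacing $(Y,Z)$ by $(\gamma Y,\gamma Z)$, we may take $\gamma=1$. Throughout this section $h=0$, and
$$f_0(z)=|z|e_1,\qquad \Psi(r)=e^{r^2/2}.$$
We work on an arbitrary filtered space with an $\mathcal F_t$-Brownian motion $W$.

When $Y$ moves along a line, the system with coefficient $f_0$ reduces to the scalar equation
\begin{equation}\label{scalar}
d\eta_r=-\zeta^1_r|\zeta_r|dr+\langle\zeta_r,dW_r\rangle .
\end{equation}

\begin{lemma}\label{compare}
(1) Let $\eta$ and $\bar\eta$ solve (\ref{scalar}) on $[s,t]$, with $\eta$ bounded below and $\bar\eta$ bounded above. If $\eta_t\ge\bar\eta_t$, then $\eta_s\ge\bar\eta_s$.

(2) Let $F(\omega,x)$ be bounded, $\mathcal F_s\otimes\mathcal B(R)$-measurable and nondecreasing in $x$. Then
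$$\bar\eta_r=\tfrac12\log E\left[e^{2F(\cdot,W^1_t-W^1_s)}\,\big|\,\mathcal F_r\right]$$
is a bounded solution of (\ref{scalar}) on $[s,t]$.
\end{lemma}

\begin{proof}
Let $A=\{\eta_s<\bar\eta_s\}$, and let $\sigma\le t$ be the first time from $s$ on at which $\eta\ge\bar\eta$. Then $1_A\eta_{\cdot\wedge\sigma}$ and $1_A\bar\eta_{\cdot\wedge\sigma}$ are bounded solutions with the same terminal value. Denote their integrands by $\zeta$ and $\bar\zeta$. By Lemma \ref{ito}(3), these generate $BMO$-martingales. We can write
$$\zeta^1|\zeta|-\bar\zeta^1|\bar\zeta|=\langle\beta,\zeta-\bar\zeta\rangle,\qquad|\beta|\le|\zeta|+|\bar\zeta| .$$
By Girsanov's theorem, the difference of the two solutions is a bounded martingale under an equivalent measure. Hence it vanishes, and $\mathbf P(A)=0$.

In (2), It\^o's formula gives $d\bar\eta=-|\bar\zeta|^2dr+\langle\bar\zeta,dW\rangle$. The heat semigroup preserves monotonicity, so $\bar\zeta$ is a nonnegative multiple of $e_1$. Thus $|\bar\zeta|^2=\bar\zeta^1|\bar\zeta|$.
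\end{proof}

A \emph{chain} on $[s,t]$ from a point $y_0\in R^n$ consists of a deterministic partition $s=s_0<\dots<s_N=t$ and random vectors
$$y_{k+1}=y_k+\varepsilon_kv_k,\qquad 0\le k<N .$$
Here $v_k$ is bounded and $\mathcal F^W_{s_k}$-measurable. The sign $\varepsilon_k$ is $+1$ if $W^1_{s_{k+1}}-W^1_{s_k}$ exceeds a level depending on $|v_k|$, and $-1$ otherwise. The level is chosen so that
\begin{equation}\label{sign}
\mathbf P(\varepsilon_k=\pm1|\mathcal F_{s_k})=\frac{e^{\mp|v_k|}}{2\cosh|v_k|}.
\end{equation}

\begin{lemma}\label{rigid}
Consider a chain on $[s,t]$ and an event $A\in\mathcal F_s$. Let $(Y,Z)$ solve the system with coefficient $f_0$ on $[s,t]$, with $Y_t=1_Ay_N$. If $Y$ is a martingale under an equivalent probability measure, then $Y_s=1_Ay_0$.
\end{lemma}

\begin{proof}
Suppose that $Y_{s_{k+1}}=1_Ay_{k+1}$. Write $v_k=|v_k|u$, with $u$ an $\mathcal F_{s_k}$-measurable unit vector. By the martingale property, $Y=1_Ay_k+\eta u$ on $[s_k,s_{k+1}]$ for a bounded scalar process $\eta$. Then $Z=u\zeta^*$, and $(\eta,\zeta)$ solves (\ref{scalar}) with terminal value $1_A\varepsilon_k|v_k|$. By (\ref{sign}), $E[e^{2\varepsilon_k|v_k|}|\mathcal F_{s_k}]=1$. Lemma \ref{compare} gives $\eta_{s_k}=0$, and backward induction finishes the proof.
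\end{proof}

The next lemma is the only place where $n\ge2$ is needed. Its chain moves almost tangentially to the spheres centred at $0$, at the angle for which $\Psi(|y_k|)$ is nearly a martingale.

\begin{lemma}\label{chain}
Let $n\ge2$ and $|y_0|\ge1$. Let $\hat\mu$ be a probability measure on a bounded interval $[1,R]$ with $\int\Psi\,d\hat\mu\ge5\Psi(|y_0|)$. On any interval $[s,t]$ with $s<t$ there is a chain from $y_0$, depending only on the increments of $W$ over $[s,t]$, whose end point has modulus of law $\hat\mu$.
\end{lemma}

\begin{proof}
We have $I:=\int_{\{r>|y_0|\}}\Psi\,d\hat\mu\ge4\Psi(|y_0|)$. Begin with one idle step, in which $v=0$. Use its Brownian increment to produce a variable $\rho$ with law
$$I^{-1}\Psi(r)1_{\{r>|y_0|\}}\hat\mu(dr),$$
together with an independent uniform variable.

Let $1/\delta$ be a large integer. Take $N=\delta^{-3}$ further steps, and denote the positions by $y_0,\dots,y_N$. If $1\le|y_k|\le\rho-\delta$, choose $v_k$, as a Borel function of $y_k$, so that
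$$|v_k|=\delta,\qquad\langle v_k,y_k\rangle=\delta .$$
This is possible because $n\ge2$ and $|y_k|\ge1$. We call such a step a move. Otherwise put $v_k=0$, after which no further move occurs. At all times $|y_k|\le\rho$.

A move changes $\frac12|y_k|^2$ by $\frac12\delta^2+\varepsilon_k\delta$. By (\ref{sign}), the conditional mean of this change is
$$\tfrac12\delta^2-\delta\tanh\delta\le-\tfrac14\delta^2 .$$
Given $\rho$, the expected number of moves is therefore at most $2|y_0|^2/\delta^2$. So all $N$ steps are moves with conditional probability at most $2|y_0|^2\delta$.

A move also multiplies $\Psi(|y_k|)$ by a factor with conditional mean $e^{\delta^2/2}/\cosh\delta\le e^{\delta^4/12}$. Hence $E[\Psi(|y_N|)\,|\,\rho]\le e^{\delta/12}\Psi(|y_0|)$.

On the event $A=\{|y_N|\ge1\}$, either all $N$ steps were moves or $|y_N|>\rho-\delta$. By Markov's inequality,
$$\mathbf P(A|\rho)\le2|y_0|^2\delta+\frac{e^{\delta/12}\Psi(|y_0|)}{\Psi(\rho-\delta)}\le\frac{2\Psi(|y_0|)}{\Psi(\rho)},$$
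where the last inequality holds for all $\rho\in[1,R]$ once $\delta$ is small. It follows that the measure $\mu'=\mathbf P(A\cap\{\rho\in\cdot\})$ satisfies $\mu'\le\frac12\hat\mu$.

Use the uniform variable, which is independent of $A$, to produce $\rho'$ with law $(\hat\mu-\mu')/\mathbf P(A^c)$. Then $\bar\rho=\rho1_A+\rho'1_{A^c}$ has law $\hat\mu$, and $|y_N|\le\bar\rho$. Finish with one step in which $v$ is orthogonal to $y_N$ and $|v|^2=\bar\rho^2-|y_N|^2$. For either sign, the end point has modulus $\bar\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Assume that $\int\Psi\,d\mu=\infty$.

\emph{Step 1: the terminal value.} Let $q$ be the quantile function of $\mu$. Put $a_{-1}=0$ and $x_0=0$, and choose $a_0\in(0,1)$ with $q(a_0)\ge1$. For $j\ge1$, choose first $x_j\ge x_{j-1}\vee1$ and then $a_j\in[\frac12(1+a_{j-1}),1)$ such that
$$e^{2x_j}(1-a_{j-1})\ge2,\qquad\int_{a_{j-1}}^{a_j}\Psi(q(u))du\ge5\Psi(x_j).$$
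For $j\ge0$ let $p_j=a_j-a_{j-1}$ and $R_j=q(a_j)$. Let $\mu_j$ be the image under $q$ of the uniform law on $(a_{j-1},a_j]$. Then $\mu=\sum_jp_j\mu_j$, and $p_je^{2x_j}\ge1$ for $j\ge1$.

Put $t_j=\frac T2(1+2^{-j})$. For each $j$ take a chain on $[t_{j+1},t_j]$ from $x_j\bar e_1$, built from the increments of $W$ over that interval, whose end point $\xi_j$ has modulus of law $\mu_j$. For $j\ge1$ it is given by Lemma \ref{chain}. For $j=0$ use an idle step followed by one step whose length has law $\mu_0$.

Partition the real line, from left to right, into intervals $J_0,J_1,\dots$ such that $A_j=\{W^1_{T/2}\in J_j\}$ has probability $p_j$. Define
$$\xi=\sum_j1_{A_j}\xi_j,\qquad\vartheta=\sum_j1_{A_j}x_j .$$
By independence, $|\xi|$ has law $\mu$. The variable $\vartheta\ge0$ is a nondecreasing function of $W^1_{T/2}$, and $Ee^{2\vartheta}=\infty$.

\emph{Step 2: the coefficient.} With $\theta_j(y)=(|y|-R_j)^+\wedge1$, set
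$$f(t,y,z)=\left\{\begin{array}{ll}
z^*\bar e_1,&0\le t\le T/2,\\[1mm]
(1-\theta_j(y))f_0(z)-\theta_j(y)\,z^*y/|y|,&t_{j+1}<t\le t_j .
\end{array}\right.$$
The last term is read as $0$ at $y=0$. This coefficient is deterministic, locally Lipschitz in $(y,z)$, and satisfies $|f|\le|z|$. Suppose that $(Y,Z)$ is a weak solution with data $(f,\xi)$.

Fix $k\ge j$ and put $K=R_k+1$. Let $t>t_{k+1}$ and $|Y_t|\ge K$. Then $f=-Z_t^*u_t$, where $u_t=Y_t/|Y_t|$, so
$$d|Y_t|\ge|Z_t^*u_t|^2dt+\langle Z_t^*u_t,dW_t\rangle .$$
Hence $e^{-2|Y|}$ has nonpositive drift there.

Let $r\in[t_{k+1},T]$ and $\sigma=\inf\{t\ge r:|Y_t|\le K\}\wedge T$. On $A_j\cap\{|Y_r|>K\}$ we have $|Y_\sigma|=K$, because $|\xi|\le R_j$ on $A_j$. On this event, optional stopping gives
$$e^{-2|Y_r|}\ge E[e^{-2|Y_\sigma|}|\mathcal F_r]=e^{-2K},$$
so the event is null. Thus $1_{A_j}(Y,Z)$ is a solution on $[t_{k+1},T]$ with bounded first component. By Lemma \ref{ito}(3), for all $k\ge j$,
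\begin{equation}\label{mart}
1_{A_j}Y\ \text{is a martingale on}\ [t_{k+1},T]\ \text{under an equivalent measure.}
\end{equation}

\emph{Step 3: the value at time $T/2$.} By (\ref{mart}), on $A_j$ we have $Y_{t_j}=\xi_j$, and $|Y|\le R_j$ on $[t_{j+1},t_j]$. The coefficient there equals $f_0$. Lemma \ref{rigid} gives $Y_{t_{j+1}}=x_j\bar e_1$ on $A_j$. By (\ref{mart}) again, $Y_{t_{k+1}}=x_j\bar e_1$ on $A_j$ for all $k\ge j$. Letting $k\to\infty$, we obtain
\begin{equation}\label{middle}
Y_{T/2}=\vartheta\bar e_1 .
\end{equation}

On $[0,T/2]$ the first component satisfies $dY^1=-|Z^*\bar e_1|^2dt+\langle Z^*\bar e_1,dW\rangle$. So $e^{2(Y^1-Y^1_0)}$ is a positive local martingale. Since $\vartheta$ is independent of $\mathcal F_0$, we get $Ee^{2\vartheta}\,Ee^{-2Y_0^1}\le1$. This contradicts $Ee^{2\vartheta}=\infty$, so (3) fails.

\emph{Step 4: the coefficient $f_0$.} Let $(Y,Z)$ be a weak solution with data $(f_0,\xi)$, and suppose that $Y$ is a martingale under an equivalent measure. Then (\ref{mart}) holds, and hence so does (\ref{middle}). On $[0,T/2]$ we therefore have $Y=\eta\bar e_1$, where $\eta\ge0$ solves (\ref{scalar}) with terminal value $\vartheta$. Lemma \ref{compare} gives
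$$\eta_0\ge\tfrac12\log Ee^{2(\vartheta\wedge m)}\quad\text{for every }m .$$
The right side tends to infinity, which is again a contradiction.
\end{proof}

\section{FBSDEs with unbounded terminal functions}

We now prove Theorem \ref{markov}. For part (1), choose $\lambda'>\lambda_T$ and $\ell'>\ell$ with $\lambda'\ell'^2T<1$. Then $|\phi(x)|^2\le C+\ell'^2|x|^2$, so $E\exp(\frac12\lambda'|\phi(W_T)|^2)<\infty$. Theorem \ref{main} provides a strong solution $(Y,Z)$ and a probability measure $\mathbf Q$. Put
$$X=W,\qquad B=W-\int_0^\cdot f(s,Y_s,Z_s)ds .$$
Under $\mathbf Q$ this is a square-integrable weak solution of (\ref{FBSDE}). Here the transformation of \cite{LLQ} is used in the reverse direction.

For part (2) we test $Y$ against a martingale driven by the coordinates that carry no drift. Write $x=(x^1,x')\in R\times R^m$, where $m=d-1$.

\begin{lemma}\label{dual}
Let $\theta:R^m\to R^n$ be Lipschitz, with $|\theta|\ge a>0$ and $|\nabla\theta|\le b$ a.e. Put $c=|E\theta(B'_T)|$, where $B'$ is an $m$-dimensional Brownian motion. If $\gamma L(a-c)>b$, where $L>0$, then FBSDE (\ref{FBSDE}) with
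$$h=0,\qquad f=\gamma|z|e_1,\qquad\phi(x)=L(1+|x^1|)\frac{\theta(x')}{|\theta(x')|}$$
has no square-integrable weak solution.
\end{lemma}

\begin{proof}
Suppose there is one. Then $X'=B'$ and $X^1=B^1+\gamma\int_0^\cdot|Z_t|dt$, so
\begin{equation}\label{mean}
E|Y_T|=L(1+E|X^1_T|)>\gamma L\,E\int_0^T|Z_t|dt .
\end{equation}
Let $(P_t)$ be the heat semigroup. The martingale $N_t=P_{T-t}\theta(B'_t)$ has the form $N_0+\int_0^t\zeta_sdB_s$, with $N_0$ deterministic, $|N_0|=c$ and $|\zeta|\le b$. Also $Y$ is a square-integrable martingale, and $Y_T$ is a positive multiple of $N_T$. Hence
\begin{align*}
aE|Y_T|\le E\langle Y_T,N_T\rangle&=\langle EY_T,N_0\rangle+E\int_0^T\mathrm{tr}(Z_t\zeta_t^*)dt\\
&\le cE|Y_T|+bE\int_0^T|Z_t|dt .
\end{align*}
Together with (\ref{mean}) this gives $\gamma L(a-c)\le b$, contrary to the assumption.
\end{proof}

For $n=d=2$, take $\theta(x')=(\cos kx',\sin kx')$ with $k=\sqrt{2/T}$. Then $a=1$, $b=\sqrt{2/T}$ and $c=e^{-1}$. Since $\sqrt2/(1-e^{-1})<9/4$, Lemma \ref{dual} applies when $\gamma L\sqrt T\ge9/4$.

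For $n=d=m+1$, take
$$\theta(x')=\left(w,\ m^{1/4}(1-|w|)^+\right),\qquad w=\frac{x'}{\sqrt{mT}} .$$
Minimizing over $|w|$ shows that we may take $a^2=\sqrt m/(1+\sqrt m)$. Differentiating shows that we may take $b^2=(1+m^{-1/2})/T$. The first $m$ components of $\theta(B'_T)$ have mean zero, so
$$c\le m^{1/4}E\left|1-\frac{|B'_T|^2}{mT}\right|\le m^{1/4}\sqrt{2/m}.$$
As $m\to\infty$ we have $a\to1$, $b\to T^{-1/2}$ and $c\to0$. If $\gamma L\sqrt T>1$, Lemma \ref{dual} therefore applies for all large $m$. This completes the proof of Theorem \ref{markov}.

\end{document}
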